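# Optimizing Smooth Functions in an RKHS: Beyond the Minimum of the Kernel and Hölder Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy zero-order optimization of a function that lies both in a ball of the reproducing kernel Hilbert space (RKHS) of a kernel $K$ and in a Hölder ball of order $s$. Shekhar and Javidi (2020) bounded the regret by the minimum of a kernel term and a smoothness term. Each term has since been improved to its optimal order. We show that their minimum can still be far from optimal: it can be nearly linear in the budget $n$ when the minimax cumulative regret is nearly $\sqrt n$.

For every stationary kernel and every $s>0$, we determine the minimax simple regret, up to logarithmic factors, by an explicit formula in the spectral measure of $K$. For $s\le1$ the same formula determines the minimax cumulative regret. For $s>1$ the average cumulative regret can be polynomially larger than the simple regret, and we find its exact worst-case exponent when the dimension is large enough. The upper bounds come from phased elimination on a low-pass filtered objective.

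## 1 Introduction

An unknown function $f:\mathcal X=[0,1]^D\to\mathbb R$ is to be maximized using $n\ge2$ adaptively chosen evaluations $y_i=f(x_i)+\xi_i$, after which a point $z_n$ is recommended. With $\Delta_f=\max f-f$, the *simple regret* is $\mathcal S_n=\Delta_f(z_n)$ and the *cumulative regret* is $\mathcal R_n=\sum_{i\le n}\Delta_f(x_i)$.

Shekhar and Javidi (2020) assumed that $f$ has bounded RKHS norm and is also Hölder smooth. Their guarantee is the better of two bounds, one for each assumption. We ask how much can be gained by using the two assumptions together.

**Notations.** Write $s=k+\alpha$ with $k\ge0$ an integer and $\alpha\in(0,1]$, and let $\alpha_1=\min\{s,1\}$. The norm $\|f\|_{\mathcal C^{k,\alpha}}$ is the sum of the uniform norms of the derivatives of order at most $k$ and the $\alpha$-Hölder seminorms of those of order $k$. The RKHS of a kernel $Q$ is $\mathcal H_Q$, with norm $\|\cdot\|_Q$. Its maximum information gain is
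$$\gamma_t(Q)=\tfrac12\sup_{x_1,\dots,x_t}\log\det\big(I+[Q(x_i,x_j)]_{i,j}\big),\qquad \gamma_t=\gamma_t(K).$$
The positive constants $c,C$ may change from line to line and may depend on the fixed problem parameters. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log(n/\delta)$, where $\delta$ is the failure probability.

### 1.1 Overview of Results

We work under the assumptions of Shekhar and Javidi (2020).

**Assumption 1.** The kernel $K$ is continuous and non-constant, with $K(x,x)\le1$. The objective belongs to the known class
$$\mathcal F=\{f:\ \|f\|_K\le B,\ \|f\|_{\mathcal C^{k,\alpha}}\le L\}.$$
The noise is i.i.d. and $\sigma$-sub-Gaussian, with $\sigma>0$ known.

Let $\mathcal S_n^*$ and $\mathcal R_n^*$ be the minimax expected regrets over $\mathcal F$ under $N(0,\sigma^2)$ noise.

Our new bounds concern stationary kernels, which include all the kernel families treated by Shekhar and Javidi. Such a kernel has the form $K(x,y)=\int\cos(\omega\cdot(x-y))\,\mu(d\omega)$ for a symmetric measure $\mu$ of mass at most one. For $m\in\mathbb Z^D$, let $\mu_m$ be the mass of the cube $m+[-\frac12,\frac12)^D$. Define
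$$N_n(W)=1+\sum_{\|m\|_\infty\le W}\min\{1,n\mu_m\},\qquad \psi_n=\inf_{W\ge1}\Big\{W^{-s}+\sqrt{N_n(W)/n}\Big\}.\tag{1}$$
Smoothness lets us discard the frequencies above $W$ at a cost of $W^{-s}$. The kernel then determines how many of the remaining frequencies must be learned.

Our contributions are as follows.

- For every stationary kernel, $\mathcal S_n^*=\tilde\Theta(\psi_n)$. If $s\le1$, then also $\mathcal R_n^*=\tilde\Theta(n\psi_n)$ (Theorem 1).
- For $s>1$, we bound the cumulative regret exponent by an explicit function of the simple regret exponent. The bound is attained in high enough dimension (Theorem 2). For $D\ge2$, the relation $\mathcal R_n^*=\tilde\Theta(n\mathcal S_n^*)$ holds for all stationary kernels exactly when $s\le1$.
- We compute the rates for product Matérn and anisotropic Sobolev kernels, and obtain polynomial improvements on the best previous bounds (Sections 3.1 and 3.2).

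### 1.2 Related Work

Theorem 1 of Shekhar and Javidi (2020) gives $\mathcal R_n=\tilde O(\gamma_n\sqrt n)$ and $\mathcal S_n=\tilde O(\gamma_n/\sqrt n)$. When $\gamma_n=\Omega(\sqrt n)$, it also gives $\mathcal S_n=\tilde O(n^{-s/(2s+D)})$ and $\mathcal R_n=\tilde O(n^{1-\alpha_1/(2s+D)})$. Otherwise it gives these two bounds with $s$ replaced by $\alpha_1$.

On the kernel side, regret $\tilde O(\sqrt{n\gamma_n})$ is achievable (Valko et al., 2013; Camilleri et al., 2021; Salgia et al., 2021; Li and Scarlett, 2022). Following the kernel-specific lower bounds of Scarlett et al. (2017), Ma and Scarlett (2026) proved this rate optimal up to logarithms on the RKHS ball of every non-constant continuous kernel. On the smoothness side, Liu et al. (2021) attained the optimal exponent for Hölder balls. To our knowledge, the best explicit bound under Assumption 1 is therefore
$$\mathcal R_n,\ n\mathcal S_n=\tilde O\Big(\min\big\{\sqrt{n\gamma_n},\ n^{\frac{s+D}{2s+D}}\big\}\Big).\tag{2}$$

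Lee and Javidi (2025) compare the two terms for isotropic kernels, with the smoothness deduced from the RKHS constraint. In that situation (2) is optimal up to logarithms. Our gains arise when the Hölder constraint carries additional information. Additive Hölder models (Cai and Pu, 2022) are a known special setting in which structure and smoothness combine. Chen et al. (2024) characterize convex model classes abstractly through the decision-estimation coefficient, which leaves a variational problem to be solved for each class.

Several of our tools are borrowed. The elimination scheme follows Bogunovic and Krause (2021) and Li and Scarlett (2022), with the confidence intervals of Vakili et al. (2021). Independent models on cells appear in Janz et al. (2020). Randomized smoothing that exploits higher-order regularity goes back to Polyak and Tsybakov (1990), and our filter is a classical Steklov mean. The construction for Theorem 2 iterates, across scales, the cancellation idea behind lower bounds for misspecified linear bandits (Du et al., 2020; Lattimore et al., 2020).

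## 2 Filtered Phased Elimination Algorithm

The algorithm, FPE, fits a simpler function in place of $f$.

**Definition 1 (Surrogate).** A surrogate consists of a finite partition of $\mathcal X$ into cells, a bounded kernel $Q$ that vanishes on pairs of points in different cells, and numbers $\bar B,\eta\ge0$. We require that every $f\in\mathcal F$ has an approximant $\bar f$ with
$$\|\bar f\|_Q\le\bar B,\qquad\|f-\bar f\|_\infty\le\eta.$$
We write $\gamma_t^{\rm loc}(Q)$ for the largest information gain of $Q$ restricted to a single cell.

**Inputs.** FPE takes the budget $n$, an exploration budget $t\in\{1,\dots,n\}$, the parameter $\delta$, a surrogate and a mode. In *direct mode*, an observation at $x$ is one evaluation of $f$ at $x$. In *probe mode*, it is an unbiased estimate of $\bar f(x)$ built from $k+1$ nearby evaluations (Definition 2).

Let $G\subset\mathcal X$ be a grid with covering radius at most $n^{-1/(2\alpha_1)}$ and $\log|G|=O(\log n)$. Put
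$$\bar\sigma=2^{k+1}(\sigma+L),\qquad\beta=\bar B+\bar\sigma\sqrt{2\log(2n|G|/\delta)}.$$

**Steps of the Algorithm.** Start with $A=G$. For $m=1,2,4,\dots$, while $2(k+1)m\le t$, run the following phase using only its own data.

1. For $i=1,\dots,m$, choose $x_i\in\arg\max_{x\in A}v_{i-1}(x)$. Here $v_i(x)=Q(x,x)-q_i(x)^\top(Q_i+I)^{-1}q_i(x)$, where $Q_i$ is the Gram matrix of $x_1,\dots,x_i$ and $q_i(x)=(Q(x_j,x))_{j\le i}$.
2. Collect one observation at each $x_i$, forming a vector $y$.
3. For $x\in A$, set $\lambda(x)=(Q_m+I)^{-1}q_m(x)$ and $\hat f(x)=\lambda(x)^\top y$. Set $e(x)=\eta+\beta\sqrt{v_m(x)}$, and add $\eta\|\lambda(x)\|_1$ to $e(x)$ in direct mode.
4. Keep the points $x\in A$ with $\hat f(x)+e(x)\ge\max_A(\hat f-e)$.

Finally, recommend any $z_n\in A$ and spend the remaining evaluations at $z_n$.

### 2.1 The Low-Pass Surrogate

Fix a cut-off $W\ge1$. Let $r=\lceil\log_2n\rceil$ and $h=8(k+1)r/W$, and suppose $h\le1/2$. Partition $\mathcal X$ into $2^D$ cells of side $1/2$.

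**Definition 2 (Probe).** Let $x$ lie in the cell $E$. Draw $Y$ as a sum of $r$ independent uniform vectors on $[0,8/W]^D$, and reverse the sign of each coordinate in which $E$ occupies the upper half of $[0,1]$. Evaluate $f$ at $x+jY$ for $j=1,\dots,k+1$. Return the linear combination of the results with coefficients $c_j=(-1)^{j+1}\binom{k+1}{j}$.

All these points lie in $\mathcal X$, within distance $\sqrt D\,h$ of $x$. The probe has mean $\bar f(x)=\sum_jc_j\mathbb Ef(x+jY)$, and its error is $\bar\sigma$-sub-Gaussian. For $x,y\in E$, define
$$\tau_E(\omega)=\sum_jc_j\,\mathbb Ee^{ij\omega\cdot Y},\qquad Q(x,y)=\int\cos(\omega\cdot(x-y))\,|\tau_E(\omega)|^2\mu(d\omega).$$

**Lemma 1.** This is a surrogate with $\bar B=2^{D/2}B$ and $\eta=Ch^s$. For $t\le n$ it satisfies $\gamma_t(Q)\le CN_t(W)\log^{D+1}n$. The constants do not depend on $K$.

### 2.2 Local Polynomial Surrogates

**Lemma 2.** Partition $\mathcal X$ into $J$ boxes. Suppose that on each box every $f\in\mathcal F$ is within $\eta$ of a polynomial of degree at most $p$, and put $P=(p+1)^D$. Then there is a surrogate with error $\eta$, with $\bar B=L+\eta$, and with
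$$\gamma_t(Q)\le JP\log(1+tJP^2),\qquad\gamma_t^{\rm loc}(Q)\le P\log(1+tJP^2).$$

Both lemmas are proved in Appendix B.

## 3 Regret Analysis of FPE

**Theorem 1.** Suppose Assumption 1 holds and $K$ is stationary. Then
$$\mathcal S_n^*=\tilde\Theta(\psi_n)\ \text{ for every }s>0,\qquad\mathcal R_n^*=\tilde\Theta(n\psi_n)\ \text{ for }s\le1.$$
More precisely, the following statements hold. The upper bounds use the low-pass surrogate, hold with probability at least $1-\delta$, and have constants independent of $K$.

- For every $W\ge1$ and $t\le n$, probe mode gives
$$\mathcal S_n=\tilde O\Big(W^{-s}+\sqrt{\tfrac{N_t(W)}t}\Big),\qquad\mathcal R_n=\tilde O\Big(nW^{-s}+n\sqrt{\tfrac{N_t(W)}t}+tW^{-\alpha_1}\Big).\tag{3}$$
- For every $W\ge1$, direct mode with $t=n$ gives
$$\mathcal R_n=\tilde O\big((nW^{-s}+\sqrt n)\sqrt{N_n(W)}\big).\tag{4}$$
- For every $s>0$ and all large $n$, we have $\mathcal S_n^*\ge c\psi_n$ and $\mathcal R_n^*\ge cn\psi_n$.

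The proof is in Appendix C. If $h>1/2$, the filter is not needed: then $W=O(\log n)$, and every algorithm satisfies (3) and (4).

**Remark 1.** FPE also recovers (2) for arbitrary kernels. Apply Lemma 3 of Appendix C in direct mode with $t=n$. For the first term use $Q=K$ and $\eta=0$. For the second use Lemma 2, with Taylor polynomials on cubes of side about $n^{-1/(2s+D)}$. The lower bound in Theorem 1 then shows that $n\psi_n$ never exceeds the right side of (2) by more than logarithmic factors.

The last term of (3) pays for evaluating away from the active set. When $s\le1$ it is dominated by the first term. When $s>1$ it can dominate, and the next theorem shows that no algorithm can always avoid such a cost.

**Theorem 2.** Let $s>1$ and $0<a\le D$. Define
$$a^\star=\min\Big\{a+s-1,\ \ as,\ \ \frac{2as}{2s-a},\ \ D\Big\},$$
omitting the third term if $a\ge2s$.

- If $K$ is stationary and $\psi_n=\tilde O(n^{-s/(2s+a)})$, then FPE with suitable inputs achieves $\mathcal R_n=\tilde O(n^{(s+a^\star)/(2s+a^\star)})$ with probability at least $1-\delta$.
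- If $a^\star\le D-1$, there is a stationary kernel, independent of $n$, for which
$$\psi_n=\tilde O\big(n^{-s/(2s+a)}\big)\qquad\text{and}\qquad\mathcal R_n^*=\tilde\Theta\big(n^{(s+a^\star)/(2s+a^\star)}\big).$$

*Proof outline.* The four terms correspond to probing and stopping early, probing at a finer scale, fitting the low-pass model directly, and fitting local polynomials. For the lower bound we hide a spike with few frequencies on a face of the cube. Successively higher frequencies cancel its side lobes on that face, so informative evaluations must be made away from the face, where they are costly. The details are in Appendix D.

**Corollary 1.** Let $D\ge2$. Then $\mathcal R_n^*=\tilde\Theta(n\mathcal S_n^*)$ for every stationary kernel satisfying Assumption 1 if and only if $s\le1$.

*Proof.* For $s\le1$ use Theorem 1. For $s>1$ take $a=1/s$ in Theorem 2, so that $a<a^\star\le1\le D-1$. ∎

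**Remark 2.** The smoothness bounds of Shekhar and Javidi (2020) also separate $\mathcal R_n$ from $n\mathcal S_n$ when $k\ge1$. For a Hölder ball alone, or an RKHS ball alone, the results in Section 1.2 remove that separation. Corollary 1 shows that for the intersection a polynomial separation can be unavoidable.

### 3.1 Regret Bounds for Specific Kernels

#### 3.1.1 Product Matérn kernels

Let $K$ be a product of one-dimensional Matérn kernels with parameters $\nu_1,\dots,\nu_D$. Its spectral density is comparable to $\prod_i(1+|\omega_i|)^{-2\nu_i-1}$.

**Proposition 1.** Let
$$a=\max\Big\{\sum_ib_i:\ b\in[0,1]^D,\ \sum_i\nu_ib_i\le s\Big\}.$$
Then $\mathcal S_n^*=\tilde\Theta(n^{-s/(2s+a)})$. If $s\le1$, then $\mathcal R_n^*=\tilde\Theta(n^{(s+a)/(2s+a)})$.

The two terms of (2) correspond to dropping one or the other of the constraints $b_i\le1$ and $\sum_i\nu_ib_i\le s$.

#### 3.1.2 Anisotropic Sobolev kernels

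Let the spectral density be comparable to $(1+\sum_i|\omega_i|^{2r_i})^{-1}$, where $\theta=\sum_i1/(2r_i)<1$. The usual Matérn kernel is the case $r_i=\nu+D/2$.

**Proposition 2.** Let $a$ be the unique positive solution of
$$a=\sum_{i=1}^D\min\Big\{1,\frac{2s+a}{2r_i}\Big\}.$$
For every $s>0$, we have $\mathcal S_n^*=\tilde\Theta(n^{-s/(2s+a)})$ and $\mathcal R_n^*=\tilde\Theta(n^{(s+a)/(2s+a)})$. A single run of FPE attains both rates.

Here (2) corresponds to moving the minimum outside the sum. Both propositions are proved in Appendix E.

### 3.2 Summary of Improvements

Apply the propositions with $s$ small, and compare their lower bounds with Remark 1. This gives $\gamma_n=\tilde\Omega(n^{1/(2\min_i\nu_i+1)})$ for the first family and $\gamma_n=\tilde\Omega(n^\theta)$ for the second. Hence no sharper estimate of $\gamma_n$ can improve the earlier bounds in the following table, which lists exponents of $n$ in the cumulative regret.

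| Kernel and smoothness | Shekhar–Javidi (best degree) | Bound (2) | Minimax (this paper) |
|---|---|---|---|
| Product Matérn, $\nu=(\frac12,\frac52)$, $s=1$ | $3/4$ | $3/4$ | $11/16$ |
| Sobolev, $(r_i)=(1,8,8,8,8)$, $s=2$ | $6/7$ | $7/9$ | $7/10$ |

The gain can approach a factor of $\sqrt n$. Given $\zeta\in(0,1)$, take $s=1/\zeta$, $D\ge\zeta^{-2}$, $1/(2r_1)=1-\zeta$ and $\sum_{i\ge2}1/(2r_i)=\zeta/2$. Both terms of (2) are then $\tilde\Omega(n^{1-\zeta})$. In Proposition 2, however, $a\le1+(2s+a)\zeta/2$, and so $\mathcal R_n^*=\tilde O(n^{(1+\zeta)/2})$.

## 4 Conclusion and Future Work

For stationary kernels, the minimum of the kernel and Hölder bounds can be replaced by the spectral quantity $\psi_n$. Up to logarithms, it determines the simple regret for all $s$ and the cumulative regret for $s\le1$.

Several questions remain open. We have not optimized the logarithmic factors, and for non-stationary kernels we only recover (2). For $s>1$, Theorem 2 is sharp in the worst case over kernels when $a^\star\le D-1$. We do not know the sharp exponent in lower dimensions, or the cumulative regret of general product Matérn kernels with $s>1$.

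## Appendix A. Preliminaries

The class $\mathcal F$ is convex and symmetric. Its members satisfy $|f|\le L$ and $|f(x)-f(y)|\le L\|x-y\|^{\alpha_1}$. We use four standard facts.

**(F1)** The kernel $\int\cos(\omega\cdot(x-y))\,\mu(d\omega)$ has feature map $x\mapsto e^{-i\omega\cdot x}$ in $L^2(\mu;\mathbb C)$, viewed as a real Hilbert space. On any domain, its RKHS consists of the functions
$$u(x)=\operatorname{Re}\int e^{i\omega\cdot x}\varphi(\omega)\,\mu(d\omega).$$
The norm of $u$ is the least value of $\|\varphi\|_{L^2(\mu)}$ over such representations.

**(F2)** If $K-cK'$ is positive semidefinite, then $\|u\|_K\le c^{-1/2}\|u\|_{K'}$.

**(F3)** Let $W\ge1$. If all derivatives of $u$ of order $l\le k+1$ are bounded by $HW^l$, then $\|u\|_{\mathcal C^{k,\alpha}}\le CHW^s$. Indeed, the increments of a derivative of order $k$ are at most $CHW^k\min\{1,W\|x-y\|\}$.

**(F4)** On $|z|\le D/2$, a Taylor polynomial of degree $O(\log n)$ approximates $e^{iz}$ within $1/n$.

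## Appendix B. Proof of Lemmas 1 and 2

### B.1 Proof of Lemma 1

*Approximation error.* The expression $f(x)-\sum_jc_jf(x+jY)$ is, up to sign, a finite difference of order $k+1$. It therefore vanishes on polynomials of degree $k$. Subtracting the Taylor polynomial of $f$ at $x$ bounds it by $Ch^s$. Taking expectations gives $\eta=Ch^s$.

*Norm.* Represent $f$ as in (F1) with $\|\varphi\|_{L^2(\mu)}\le B$. On a cell $E$,
$$\bar f(x)=\operatorname{Re}\int e^{i\omega\cdot x}\tau_E(\omega)\varphi(\omega)\,\mu(d\omega).\tag{5}$$
Apply (F1) to the measure $\mu'=|\tau_E|^2\mu$ and the function $\varphi/\overline{\tau_E}$ on $\{\tau_E\ne0\}$. This shows that $\bar f|_E$ has norm at most $B$. Squared norms add over cells, so $\|\bar f\|_Q\le2^{D/2}B$.

*Information gain.* The characteristic function of a uniform variable on $[0,8/W]$ has modulus at most $W/(4|\omega|)$. Hence
$$|\tau_E|\le2^{k+1}\ \text{ everywhere},\qquad|\tau_E(\omega)|\le2^{k+1-r}\le2^{k+1}/n\ \text{ if }\|\omega\|_\infty\ge W/2.\tag{6}$$

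Put $N=N_t(W)$. Call the unit cube centred at $m\in\mathbb Z^D$ *heavy* if $\|m\|_\infty\le W$ and $t\mu_m\ge1$. There are at most $N$ heavy cubes. Cubes with $\|m\|_\infty>W$ lie in $\{\|\omega\|_\infty\ge W/2\}$. By (6), the non-heavy cubes therefore have total $\mu'$-mass at most $4^{k+1}(N/t+n^{-2})\le CN/t$.

On a heavy cube, write $e^{-i\omega\cdot x}=e^{-im\cdot x}e^{-i(\omega-m)\cdot x}$ and apply (F4). Let $\mathcal V\subset L^2(\mu';\mathbb C)$ consist of the functions that are polynomials in $\omega$ of that degree on each heavy cube and vanish elsewhere. Its real dimension is at most $CN\log^Dn$. Every feature vector has squared distance at most $CN/t$ from $\mathcal V$.

Project the feature vectors onto $\mathcal V$ and its orthogonal complement, separately for each of the $2^D$ cells. Any Gram matrix of $Q$ on $t$ points then splits into positive semidefinite matrices $G_1+G_2$ with
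$$\operatorname{rank}G_1\le CN\log^Dn,\qquad\operatorname{tr}G_1\le Ct,\qquad\operatorname{tr}G_2\le CN.$$
Therefore $\log\det(I+G_1+G_2)\le\log\det(I+G_1)+\operatorname{tr}G_2\le CN\log^{D+1}n$. ∎

### B.2 Proof of Lemma 2

On each box, take the $P$ tensor Legendre polynomials $\phi_l$ of coordinate degree at most $p$, orthonormal for the uniform probability measure on the box. Set $Q(x,y)=J\sum_l\phi_l(x)\phi_l(y)$ within that box.

For a piecewise polynomial $\bar f$, the quantity $\|\bar f\|_Q^2$ is the average over boxes of its mean square, so it is at most $(L+\eta)^2$. Also $Q(x,x)\le JP^2$. A Gram matrix has rank at most $JP$, and at most $P$ if its points lie in one box. Bounding each eigenvalue by the trace proves the lemma. ∎

## Appendix C. Proof of Theorem 1

### C.1 Concentration and elimination

**Lemma 3.** Let $\kappa=1$ in probe mode and $\kappa=1+\sqrt{3\gamma_t^{\rm loc}(Q)}$ in direct mode. Put
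$$\varepsilon=\kappa\eta+\beta\sqrt{(1+\gamma_t(Q))/t}.$$
With probability at least $1-\delta$, we have $\mathcal S_n\le C\varepsilon$ and $\mathcal R_n\le Cn\varepsilon+Cth^{\alpha_1}$. The last term is absent in direct mode.

*Proof.* **Confidence intervals.** Expanding the squares gives
$$v_m(x)=\Big\|Q(\cdot,x)-\sum_i\lambda_i(x)Q(\cdot,x_i)\Big\|_Q^2+\|\lambda(x)\|_2^2.\tag{7}$$
Hence $|\bar f(x)-\sum_i\lambda_i(x)\bar f(x_i)|\le\bar B\sqrt{v_m(x)}$.

Given the earlier phases, the design is fixed and the observation errors are independent and $\bar\sigma$-sub-Gaussian. By (7), their weighted sum is $\bar\sigma\sqrt{v_m(x)}$-sub-Gaussian. In direct mode the observations have means $f(x_i)$ rather than $\bar f(x_i)$, which contributes at most $\eta\|\lambda(x)\|_1$.

A union bound over $G$ and at most $n$ phases now gives $|\hat f-f|\le e$ on every active set, with probability at least $1-\delta$. We work on this event.

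**Widths.** For $x\in A$, greedy selection gives $v_m(x)\le v_{i-1}(x_i)$ for each $i\le m$. Also
$$\sum_i\log(1+v_{i-1}(x_i))=\log\det(I+Q_m)\le2\gamma_t(Q).$$
It follows that $m\min\{1,v_m(x)\}\le3\gamma_t(Q)$.

Suppose $m_E$ design points lie in the cell of $x$. Since $Q$ is block diagonal, the same argument within that cell gives $m_E\min\{1,v_m(x)\}\le3\gamma_t^{\rm loc}(Q)$, and $\lambda(x)$ is supported on those points. Thus, when $m>3\gamma_t(Q)$,
$$v_m(x)\le3\gamma_t(Q)/m<1,\qquad\|\lambda(x)\|_1\le\sqrt{m_Ev_m(x)}\le\sqrt{3\gamma_t^{\rm loc}(Q)}.$$

**Regret.** A best grid point is never eliminated, and its gap is at most $L/\sqrt n$. Every survivor of the phase of size $m$ therefore satisfies
$$\Delta_f(x)\le4\kappa\eta+4\beta\sqrt{3\gamma_t(Q)/m}+L/\sqrt n.\tag{8}$$
This also holds when $m\le3\gamma_t(Q)$, because $\beta\ge2L$.

If no phase is run, then $t<2(k+1)$ and the lemma is trivial. Otherwise the last phase has $m>t/(4(k+1))$, so (8) gives $\Delta_f(z_n)\le C\varepsilon$.

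The phases use at most $t$ evaluations, and the first phase costs a constant. Summing (8) over the design points of the later phases gives at most $Ct\varepsilon$. In probe mode, displacement from the design point adds at most $Ch^{\alpha_1}$ per evaluation. The final evaluations at $z_n$ cost at most $Cn\varepsilon$. ∎

### C.2 Derivation of the upper bounds

Lemmas 1 and 3 give (3). They also give (4), since $\gamma_n^{\rm loc}(Q)\le\gamma_n(Q)$.

In (3), take $t=n$ and a cut-off $W$ attaining the infimum in (1) within a factor of two. Then $\mathcal S_n=\tilde O(\psi_n)$. If $s\le1$, then $\alpha_1=s$, and the same run has $\mathcal R_n=\tilde O(n\psi_n)$. Taking $\delta=1/n$ gives the bounds in expectation, because gaps are at most $2L$ and $\psi_n\ge n^{-1/2}$.

### C.3 Derivation of the lower bounds

We use a standard change of measure in the following form.

**Lemma 4.** Let $g\in\mathcal F$, $\epsilon>0$ and $w=\epsilon+\Delta_g$. Let $u_z$ be a random element of $\mathcal F$ that always equals $\epsilon$ at some maximizer of $g$. Suppose that
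$$\mathbb E_zu_z(x)^2\le\epsilon w(x)/d\quad\text{for all }x,\qquad\text{where }d\ge\max\{2,n\epsilon^2/\sigma^2\}.$$
Then $\mathcal R_n^*\ge n\epsilon/24$. If $g=0$, then also $\mathcal S_n^*\ge\epsilon/24$.

*Proof.* The functions $f_0=g/3$ and $f_z=(g+2u_z)/3$ belong to $\mathcal F$. Since $3\max f_z\ge\max g+2\epsilon$,
$$3\Delta_{f_z}\ge\epsilon+w-2u_z\ge\epsilon-u_z^2/w.$$
The loss $\ell_z=\min\{1,3\Delta_{f_z}/\epsilon\}$ thus takes values in $[0,1]$ and satisfies $\mathbb E_z\ell_z(x)\ge1-1/d\ge1/2$ for every $x$.

Fix an algorithm, with laws $\mathbb P_0$ and $\mathbb P_z$ under $f_0$ and $f_z$. We may assume $\mathbb E_0\mathcal R_n\le n\epsilon/24$, which is automatic if $g=0$. Then $\mathbb E_0\sum_iw(x_i)=n\epsilon+3\mathbb E_0\mathcal R_n\le9n\epsilon/8$. The chain rule gives
$$\mathbb E_z\operatorname{KL}(\mathbb P_0\|\mathbb P_z)=\frac2{9\sigma^2}\,\mathbb E_0\sum_i\mathbb E_zu_z(x_i)^2\le\frac{n\epsilon^2}{4\sigma^2d}\le\frac14.$$
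By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/\sqrt8<3/8$. Hence both $n^{-1}\sum_i\ell_z(x_i)$ and $\ell_z(z_n)$ have expectation at least $1/8$ under $\mathbb P_z$, on average over $z$. Multiplying by $\epsilon/3$ proves the claims. ∎

Write $\psi=\psi_n$. Since $N_n(W)\le n+1$ for all $W$, we have $\psi\le\sqrt2$. Thus $W=(\psi/2)^{-1/s}$ is at least one, and (1) implies $N_n(W)\ge n\psi^2/4$. Put $N=N_n(W)-1$. Let $C_D\ge1$ be the constant in (9) below, which depends only on $D$.

**Case 1: $N\ge2C_D$.** Then $N\ge n\psi^2/8$. For $\|m\|_\infty\le W$, let $p_m=\min\{1,n\mu_m\}/N$. Let $\pi$ be the probability measure with $\mu$-density $p_m/\mu_m$ on each such cube of positive mass, and zero elsewhere. For $z$ uniform on $\mathcal X$, set
$$\phi(x)=\int e^{i\omega\cdot x}\pi(d\omega),\qquad u_z(x)=\epsilon\operatorname{Re}\phi(x-z),\qquad\epsilon=c\psi.$$
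Then $u_z(z)=\epsilon$. By (F1) and (F3),
$$\|u_z\|_K^2\le\epsilon^2\sum_m\frac{p_m^2}{\mu_m}\le\frac{n\epsilon^2}N\le8c^2,\qquad\|u_z\|_{\mathcal C^{k,\alpha}}\le C\epsilon W^s=2Cc.$$
So $u_z\in\mathcal F$ when $c$ is small.

Majorizing the indicator of $[-1,1]^D$ by a Gaussian gives
$$\begin{aligned}\int_{[-1,1]^D}|\phi|^2&\le C\iint e^{-\|\omega-\omega'\|^2/2}\,\pi(d\omega)\,\pi(d\omega')\\&\le C\sum_{m,m'}p_mp_{m'}e^{-\|m-m'\|^2/4}\le C_D\max_mp_m\le\frac{C_D}N.\end{aligned}\tag{9}$$
Hence $\mathbb E_zu_z(x)^2\le\epsilon^2/d$ with $d=N/C_D\ge2$. For small $c$ we also have $d\ge n\epsilon^2/\sigma^2$. Lemma 4 with $g=0$ gives both lower bounds.

**Case 2: $N<2C_D$.** Then $\psi\le C/\sqrt n$. Since $K$ is non-constant, $\int_{\|\omega\|\le V}\cos(\omega\cdot x)\,\mu(d\omega)$ is a non-constant analytic element of $\mathcal H_K$ for some fixed $V$. For large $n$, its multiple $u$ with $\|u\|_\infty=\sigma/(2\sqrt n)$ belongs to $\mathcal F$.

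The laws under $u$ and $-u$ have KL divergence at most $1/2$, and hence total variation distance at most $1/2$. At every point, $\Delta_u+\Delta_{-u}=\max u-\min u\ge c/\sqrt n$. Le Cam's two-point argument gives $\mathcal S_n^*\ge c/\sqrt n$ and $\mathcal R_n^*\ge c\sqrt n$. ∎

## Appendix D. Proof of Theorem 2

### D.1 Upper bound

Let $V\ge1$ be at most polynomial in $n$, and put $T=\lceil V^{2s+a}\rceil$. Choose $W$ attaining the infimum that defines $\psi_T$ within a factor of two. Then $W^{-s}\le2\psi_T$ and $N_T(W)\le4T\psi_T^2$. Since $N_t$ is nondecreasing in $t$,
$$W^{-1}=\tilde O(V^{-1}),\qquad N_t(W)=\tilde O(V^a)\quad\text{for all }t\le V^{2s+a}.$$

Let $b$ be any of the terms defining $a^\star$, and set $M=n^{1/(2s+b)}$. We show that regret $\tilde O(M^{s+b})=\tilde O(nM^{-s})$ is achievable.

- If $b=a+s-1$, use (3) with $V=M$ and $t=\lfloor M^{2s+a}\rfloor\le n$. The first two terms are $\tilde O(nM^{-s})$. The third is $\tilde O(M^{2s+a-1})=\tilde O(M^{s+b})$.
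- If $b=as$, use (3) with $V=M^s$ and $t=n\le V^{2s+a}$. The bound is $\tilde O(n/V+\sqrt{nV^a})=\tilde O(M^{s+b})$.
- If $b=2as/(2s-a)$, use (4) with $V=M^{b/a}$, so that $n\le V^{2s+a}$. Here $V^{a/2-s}=M^{-s}$ and $\sqrt{nV^a}=M^{s+b}$.
- If $b=D$, use Remark 1.

### D.2 Lower bound

Put $b=a^\star$, so that $a<b\le D-1$. Write points as $(x,y)\in[0,1]^{D-1}\times[0,1]$.

**Sparse spikes.** For a level $j\ge1$, let $M=2^j$, $I=\lfloor j(b/a-1)\rfloor$ and $W_i=2^iM$ for $0\le i\le I$. Thus $M^{b/a}/2<W_I\le M^{b/a}$. The definition of $b$ gives
$$W_i^{s-a/2}\le M^s,\qquad W_i^{1-a}\le M^{s-b}.\tag{10}$$
The first inequality is trivial if $a\ge2s$, and otherwise follows from $b\le2as/(2s-a)$. The second follows from $b\le a+s-1$ if $a\ge1$, and from $b\le as$ if $a<1$.

Let $P(x)$ be the average of $\cos(2\pi l\cdot x)$ over $l\in\{M+1,\dots,2M\}^{D-1}$. For each $i$ there is an average $P_i$ of $\lceil W_i^a\rceil$ of these cosines, with repetition allowed, such that
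$$\|P_i-P\|_\infty\le C\sqrt j\,W_i^{-a/2}.\tag{11}$$
To see this, sample the frequencies independently and uniformly. Apply Hoeffding's inequality on a grid of mesh $M^{-1}W_i^{-a/2}$, which has $e^{O(j)}$ points. The bound extends to all $x$ because both functions are periodic and $CM$-Lipschitz.

**The kernel.** Let $\mathcal L_j$ be the list consisting of $P_0(x)$ and, for $1\le i\le I$, the two functions $P_i(x)\cos(W_iy)$ and $P_{i-1}(x)\cos(W_iy)$. Each of these $O(j)$ functions is positive definite and equals one at the origin. Define a stationary kernel, as a function of the difference of its arguments, by
$$K=c\Big(\cos y+\sum_{j\ge1}j^{-3}\sum_{v\in\mathcal L_j}v\Big).$$
The series converges uniformly, and we choose $c$ so that $K(0)=1$.

A function with indices $(j,i)$ contributes $O(W_i^a)$ spectral atoms, all with $\|\omega\|_\infty\ge W_i=2^{i+j}$. At most $p$ pairs $(j,i)$ have $i+j=p$. Therefore $N_n(W)\le CW^a\log(2W)$ for all $n$ and $W$, which gives $\psi_n=\tilde O(n^{-s/(2s+a)})$.

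**The alternatives.** Given a large $n$, take the least $j$ with $M^{2s+b}\ge n$. Define
$$U(x,y)=P_0(x)+\sum_{i=1}^I(P_i-P_{i-1})(x)\cos(W_iy).$$
Let $\epsilon=j^{-3}M^{-s}$ and $u_z(x,y)=\epsilon U(x-z,y)$, with $z$ uniform on $[0,1]^{D-1}$. Then $u_z(z,0)=\epsilon$.

By (F2), the translate by $(z,0)$ of each member of $\mathcal L_j$ has RKHS norm at most $Cj^{3/2}$. Hence $\|u_z\|_K\le C\epsilon j^{5/2}$. Bernstein's inequality for trigonometric polynomials, together with (F3), (10) and (11), gives
$$\|u_z\|_{\mathcal C^{k,\alpha}}\le C\epsilon\Big(M^s+\sqrt j\sum_{i=1}^IW_i^{s-a/2}\Big)\le C\epsilon j^{3/2}M^s.$$
Both bounds tend to zero, so $u_z\in\mathcal F$ for large $n$.

Let $g(x,y)=-c_0\sin y$. By (F2), $g\in\mathcal F$ for a small fixed $c_0>0$. Its maximizers form the face $y=0$, and $\Delta_g\ge c_0y/2$.

**Information near the face.** Telescoping gives
$$U(x,y)=P_I(x)-\sum_{i=1}^I(P_i-P_{i-1})(x)\,\big(1-\cos(W_iy)\big).$$
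By orthogonality, $\mathbb E_zP(x-z)^2=M^{1-D}/2\le M^{-b}$. With (11), this gives $\mathbb E_zP_I(x-z)^2\le CjM^{-b}$.

For the sum, use Cauchy–Schwarz, (11) and the inequality $(1-\cos v)^2\le2v$ for $v\ge0$. Its square is at most
$$Cj^3y\max_iW_i^{1-a}\le Cj^3yM^{s-b},$$
where the last step is (10). Since $\epsilon j^3M^s=1$, we obtain
$$\mathbb E_zu_z(x,y)^2\le C\epsilon M^{-b}(j\epsilon+y)\le CjM^{-b}\,\epsilon\,\big(\epsilon+\Delta_g(x,y)\big).$$

Take $d=M^b/(Cj)$. Because $n\epsilon^2\le j^{-6}M^b$, the hypotheses of Lemma 4 hold for large $n$. Hence
$$\mathcal R_n^*\ge n\epsilon/24\ge c\,n^{(s+b)/(2s+b)}(\log n)^{-3}.$$
Section D.1, with $\delta=1/n$, supplies the matching upper bound. ∎

## Appendix E. Proof of Propositions 1 and 2

In both proofs let $W=n^{1/(2s+a)}$. Monotonicity of the two terms in (1) gives $\psi_n\ge\min\{W^{-s},\sqrt{N_n(W)/n}\}$. By Theorem 1, the lower bounds follow once we show that $N_n(W)\ge cW^a$.

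### E.1 Proof of Proposition 1

Let $b$ attain the maximum defining $a$. There are at least $cW^a$ indices $m$ with $|m_i|\le W^{b_i}$ for all $i$. Each has $n\mu_m\ge cnW^{-2s-a}=c$. Thus $N_n(W)\ge cW^a$.

For the upper bound, divide the indices with $\|m\|_\infty\le W$ into $O(\log^Dn)$ dyadic blocks. On each block, $\max\{1,|m_i|\}\asymp W^{b_i}$ for some $b\in[0,1]^D$. The block contributes at most
$$C\min\big\{W^{\sum_ib_i},\ nW^{-2\sum_i\nu_ib_i}\big\}$$
to $N_n(W)$. If $\sum_i\nu_ib_i\le s$, the first term is at most $W^a$. Otherwise the second is at most $nW^{-2s}=W^a$. Hence $\psi_n=\tilde O(W^{-s})$, and Theorem 1 applies. ∎

### E.2 Proof of Proposition 2

The right side of the equation for $a$ is positive at zero and has Lipschitz constant at most $\theta<1$. The solution therefore exists and is unique.

Put $M_i=\min\{W,n^{1/(2r_i)}\}$, so that $\prod_iM_i=W^a$. Every $m$ with $|m_i|\le M_i$ for all $i$ has $\mu_m\ge c/n$. This proves $N_n(W)\ge cW^a$.

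For the upper bound, let $\mathcal B=\prod_i[-M_i,M_i]$. On $[-W,W]^D\setminus\mathcal B$ we have $\max_i|\omega_i|^{2r_i}>n$. The part where this maximum lies in $(2^ln,2^{l+1}n]$ has volume at most $C2^{l\theta}W^a$, and the density there is at most $C2^{-l}/n$. Summing over $l\ge0$ gives
$$\mu\big([-W,W]^D\setminus\mathcal B\big)\le CW^a/n=CW^{-2s}.$$

For large $n$ we have $h\le1/2$, and Lemma 1 places $f$ within $\tilde O(W^{-s})$ of the integral (5). By Cauchy–Schwarz and (6), restricting that integral to $\mathcal B$ changes it by at most $C(W^{-s}+1/n)$.

Refine the $2^D$ cells into $J\le CW^a$ boxes whose $i$th side is at most $1/M_i$. If $x_0$ is the centre of a box, then $|\omega\cdot(x-x_0)|\le D/2$ for $x$ in that box and $\omega\in\mathcal B$. By (F4), on each box the restricted integral is within $C/n$ of a polynomial of degree $O(\log n)$.

Lemma 2 now gives a surrogate with
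$$\eta=\tilde O(W^{-s}),\qquad\bar B=O(1),\qquad\gamma_n(Q)=\tilde O(W^a),\qquad\gamma_n^{\rm loc}(Q)=\tilde O(1).$$
Lemma 3, in direct mode with $t=n$, yields $\mathcal S_n=\tilde O(W^{-s})$ and $\mathcal R_n=\tilde O(nW^{-s})$ in the same run. Taking $\delta=1/n$ gives the bounds in expectation. ∎
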